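\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\bel}{{\sf B}}
\newcommand{\biat}{{\sf E}}
\newcommand{\ob}{{\sf O}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\Corp}{\mathrm{Corp}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{The modal principles that a group inherits from its members}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which principles of belief, action, and obligation pass from the members of a group to the group itself. The members obey an arbitrary modal logic $L$ over classical propositional logic, with finitely many possibly non-normal modalities, and no axiom links the attitudes of distinct members. An aggregation procedure on finite agendas that gives nobody a veto guarantees only the consequences of those theorems of $L$ in which modalities are not nested. No independence assumption is needed, and for three or more members the bound is attained. For each unanimous voting rule, applied proposition by proposition, we characterise syntactically all the logics that it preserves; the majority rule preserves only finitely many. We also axiomatise, for every $L$, the principles that hold for majoritarian groups of all odd sizes. A version of the impossibility result holds for the majority rule over intuitionistic linear logic, under an extension property that we verify for a family of standard axioms.
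\end{abstract}

\maketitle

\section{Introduction}

Courts, boards, and parliaments are said to believe, to act, and to have obligations. List \cite{List} calls such attitudes \emph{corporate} when their bearer is the group as a single agent. An agent must meet some standard of rationality, and the discursive dilemma shows that majority voting does not deliver even consistency \cite{LP02}. One remedy is to abandon voting proposition by proposition, for instance in favour of a premise-based procedure \cite{LP11}. Another, due to Porello \cite{Porello}, is to keep the majority rule and to assess its outcome in linear logic.

Porello represents beliefs, actions, and obligations by non-normal modalities $\bel$, $\biat$, and $\ob$. He leaves open the problem of finding the principles that govern the modalities of the corporate agent, and suggests retaining all his axioms except the additive combination of attitudes. One of the retained axioms is positive introspection, $\bel p\to\bel\bel p$. Like awareness of one's own actions, $\biat p\to\bel\biat p$, it concerns the attitudes of an agent towards its own attitudes. Such principles do much to distinguish an agent from a list of accepted propositions. They also pose a new problem for aggregation, since the content of one collective attitude now depends on the outcome of the vote on another.

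In this paper, we treat this problem for all classical modal logics at once. We assume that the members obey a common logic $L$ and that no axiom connects the attitudes of distinct members. This is the modal form of the universal domain condition. Following Lewis \cite{Lewis}, call a formula \emph{non-iterative} if no modality occurs in it within the scope of another, and let $L^0$ be the set of non-iterative theorems of $L$. Our results are the following.

\begin{enumerate}
\item A procedure on finite agendas that gives no member a veto guarantees only consequences of $L^0$. For three or more members, some such procedure guarantees all of them (Theorem~\ref{thm:main}).
\item For every unanimous voting rule applied proposition by proposition, we characterise syntactically the logics that the rule preserves (Theorem~\ref{thm:class}). The rule preserves some logic that needs nested modalities if and only if one member can always block, or always enforce, a collective attitude.
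\item The principles that hold for majoritarian groups of every odd size are axiomatised by one explicit non-iterative scheme (Theorem~\ref{thm:corp}). For every normal $L$ with one modality this logic is decidable, even if $L$ is not.
\item Over intuitionistic linear logic, an analogue of (1) holds for the majority rule, provided that agents can be extended to larger algebras of propositions (Theorem~\ref{thm:linear}).
\end{enumerate}

Conceptually, (1) exhibits an obstacle to group agency that is distinct from the discursive dilemma. It arises on profiles where, in every state, all members but at most one agree on the whole agenda. Hence it is untouched by premise-based and distance-based procedures that overrule a lone dissenter, and by supermajorities short of unanimity.

The closest earlier work is that of Endriss and Grandi \cite{EG}. They aggregate Kripke frames as graphs, prove Arrovian theorems for rules that decide edge by edge, and give sufficient syntactic conditions for the preservation of modal formulas. {\AA}gotnes and W\'ang \cite{AW1,AW2} and {\AA}gotnes \cite{Ag} study the properties of particular group operators, such as common belief, over the standard epistemic logics. Nagai and Ono \cite{NO} aggregate judgments on modal formulas over a fixed frame, so that the modalities themselves are not aggregated. For propositional constraints, preservation under a voting rule is closure under a Boolean operation \cite{DH,GE,NP,SX}; we use this idea for the non-iterative part of a logic. Pauly \cite{Pauly} and Moss and Pedersen \cite{MP} axiomatise majorities in languages without nested operators, by conditions of the kind studied by Scott \cite{Scott}, and our scheme belongs to this tradition. The main tools that we borrow are Lewis's finite models, the atomless algebras of the theory of fusions \cite{Thomason,Wolter}, and Post's classification of Boolean functions \cite{Post}.

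Section 2 presents an example. Section 3 sets up the model, and Section 4 states three lemmas on which the proofs rest. Section 5 proves the impossibility result and Section 6 classifies the preserved logics. Section 7 axiomatises the majoritarian corporate agent and treats linear logic. Section 8 concludes. The proofs of the three lemmas and of the results on linear logic are in the Appendices.

\section{A Moorean paradox}\label{sec:moore}

Three judges consider the proposition $p$ that a confession was coerced. There are five worlds. At each world, each judge regards exactly one world as possible, as shown below.

\begin{center}
\begin{tabular}{cccccc}
world & $p$ & judge 1 & judge 2 & judge 3 & court\\
\hline
$w$ & 1 & $v_1$ & $v_2$ & $v_3$ & $\bel p$\\
$v_1$ & 1 & $v_1$ & $u$ & $u$ & $\bel\neg p$\\
$v_2$ & 1 & $u$ & $v_2$ & $u$ & $\bel\neg p$\\
$v_3$ & 1 & $u$ & $u$ & $v_3$ & $\bel\neg p$\\
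$u$ & 0 & $u$ & $u$ & $u$ & $\bel\neg p$\\
\end{tabular}
\end{center}

The three accessibility relations are serial, transitive, and Euclidean, so the judges obey the standard logic of belief $\mathsf{KD45}$. At $w$, every judge believes $p$ and believes that she is outvoted. This is a case of pluralistic ignorance \cite{BHP}. The formula $p\wedge\bel\neg p$, where $\bel$ is the belief of the court, is true exactly at $v_1,v_2,v_3$. At $w$ all the judges believe this proposition, so
\[
\bel(p\wedge\bel\neg p)
\]
holds at $w$. The court believes that the confession was coerced and that the court believes it was not. Positive introspection fails at $w$ as well.

Only unions of the three cells $\{w\}$, $\{v_1,v_2,v_3\}$, $\{u\}$ matter here. At each world, at least two judges have identical beliefs about all these unions, and the court adopts those beliefs. Thus the beliefs of the court on this agenda are consistent and deductively closed, and no discursive dilemma occurs.

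The example does not contradict the consistency theorem of \cite{Porello}. The aggregator used there relabels modalities, so that statements of the members about themselves count as votes for a statement about a coalition. We are concerned with a group that forms its attitudes to propositions from the attitudes of its members to those same propositions.

\section{A model of attitude aggregation}\label{sec:model}

Fix a finite non-empty set $\Mod$ of unary modalities, and add them to the language of classical propositional logic. A formula is \emph{factual} if it contains no modality. A \emph{modal literal} is a formula $\Box\psi$ or $\neg\Box\psi$, with $\Box\in\Mod$ and $\psi$ factual. A \emph{principle} is an inference rule $\Gamma/\phi$ with finitely many premises. Formulas are principles without premises.

An \emph{agent} $\alpha$ on a Boolean algebra $A$ assigns a function $\Box^\alpha:A\to A$ to each modality. For $A=\mathcal P(W)$, this is a neighbourhood frame. The agent \emph{refutes} $\Gamma/\phi$ under a valuation if all formulas in $\Gamma$ take the value $1$ and $\phi$ does not. It \emph{validates} the principles that it never refutes.

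A \emph{logic} is a set $L$ of principles, and an \emph{$L$-agent} is an agent that validates them. We write $L\vdash\rho$ if every $L$-agent validates $\rho$, and we identify logics that have the same agents. This covers all modal logics closed under replacement of equivalents, including the classical logics of individual attitudes in \cite{Porello} and their fusion. We assume that $L$ is consistent, i.e.\ $L\nvdash\bot$. Let
\[
L^0=\{\theta\mid \theta\text{ is a non-iterative formula and }L\vdash\theta\}.
\]
The logic $L$ is \emph{non-iterative} if it is axiomatised by $L^0$, and \emph{iterative} otherwise. A \emph{profile} is any tuple $\bar\alpha=(\alpha_1,\dots,\alpha_n)$ of $L$-agents on one algebra.\footnote{If $L$ is a canonical normal logic, such as $\mathsf{KD45}$ or $\mathsf{S5}$, every profile embeds into a profile of Kripke frames for $L$ on the set of ultrafilters. For such logics, the counterexamples below can therefore be taken to be Kripke frames.}

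Let $T=\{1,\dots,k\}$, with $k\geq1$. An \emph{agenda} over $T$ is a family $a=(a_t)_{t\in T}$ of pairwise disjoint elements of $A$ with join $1$. It is \emph{proper} if no $a_t$ is $0$. The propositions on the agenda are the elements $a_X=\bigvee_{t\in X}a_t$, for $X\subseteq T$. An \emph{issue} is an element of $I_T=\Mod\times\mathcal P(T)$, and a \emph{judgment set} is a subset $J$ of $I_T$. The proposition that the state is $t$ and that $\alpha$ holds exactly the attitudes in $J$ is
\[
[t,J]_\alpha=a_t\wedge\bigwedge_{(\Box,X)\in J}\Box^\alpha a_X\wedge\bigwedge_{(\Box,X)\notin J}\neg\Box^\alpha a_X.
\]
These elements are pairwise disjoint and have join $1$.

\begin{definition}[Spectrum]
The \emph{spectrum} of $\alpha$ on $a$ is the set of pairs $(t,J)$ with $[t,J]_\alpha\neq0$. An \emph{$L$-spectrum} is the spectrum of some $L$-agent on some agenda. We denote by $\R$ the union of all $L$-spectra over $T$, and call the members of $\R_t=\{J\mid(t,J)\in\R\}$ \emph{rational at $t$}. For a profile and $\J=(J_1,\dots,J_n)$, put $[t,\J]=\bigwedge_i[t,J_i]_{\alpha_i}$. The \emph{joint spectrum} is the set of pairs $(t,\J)$ with $[t,\J]\neq0$.
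\end{definition}

The dependence of $\R$ on $T$ is left implicit. Each $\R_t$ is non-empty, as one sees by taking $a_t=1$.

\begin{definition}[Procedure]
A \emph{procedure} $F$ for $n$ members assigns to every $T$ and $t\in T$ a function $F_t:\R_t^n\to\mathcal P(I_T)$. It is \emph{veto-free} if, for all $T$, $t$, $i$, and all $J,K\in\R_t$, there is $\J\in\R_t^n$ with $J_i=K$ and $F_t(\J)=J$.
\end{definition}

Thus a procedure may depend on the agenda and even on the true state. It is veto-free when no single ballot excludes a rational outcome. In particular, $F$ is veto-free if $n\geq3$ and it returns $J$ whenever at least $n-1$ members submit $J$. This includes the quota rules with quota between $2$ and $n-1$, and every procedure that returns the majority outcome when that is rational. It includes the premise-based procedure when the premises determine the judgment set. It also includes the \emph{plurality} procedure, which returns a most frequently submitted judgment set.

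Given a profile and a proper agenda, an \emph{$F$-outcome} is an agent $\gamma$ on the same algebra such that $[t,\J]\leq[t,F_t(\J)]_\gamma$ for all $(t,\J)$ in the joint spectrum $P$. Such agents exist, and they all agree on the propositions $a_X$. Their spectrum is
\begin{equation}\label{eq:outcome}
\{(t,F_t(\J))\mid(t,\J)\in P\}.
\end{equation}

\begin{definition}[Guarantee]
An agent refutes $\rho$ \emph{on the agenda $a$} if it refutes $\rho$ under a valuation that gives every subformula of $\rho$ a value of the form $a_X$. The procedure $F$ \emph{guarantees} $\rho$ if, for every profile and proper agenda, no $F$-outcome refutes $\rho$ on that agenda.
\end{definition}

This requirement is weak. The group has to respect a principle only when it has voted on all the propositions involved.

\section{Background on non-iterative logics and fusions}

We need three lemmas, which are proved in Appendix~\ref{app:lemmas}. The first two adapt Lewis's construction of finite models \cite{Lewis}.

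A \emph{table} is a function $\tau:T\to\mathcal P(I_T)$. We regard it as the agent on $\mathcal P(T)$ with $\Box^\tau X=\{t\mid(\Box,X)\in\tau(t)\}$. Its spectrum on the agenda of singletons is its graph $\{(t,\tau(t))\mid t\in T\}$. The table is \emph{rational} if its graph is included in $\R$.

If $\alpha$ refutes $\rho$, it does so on some proper agenda $a$: take the atoms of the Boolean subalgebra generated by the values of the subformulas. For $s$ subformulas there are at most $2^s$ atoms. Given a refutation on a proper agenda $a$, write $a_{X_\psi}$ for the value of the subformula $\psi$. We say that a pair $(t,J)$ \emph{fits} the refutation if, for every subformula $\Box\psi$ of $\rho$,
\[
(\Box,X_\psi)\in J\quad\text{iff}\quad t\in X_{\Box\psi}.
\]

\begin{lemma}\label{lem:fit}
Let $\alpha$ refute $\rho$ on a proper agenda $a$ over $T$.
\begin{enumerate}
\item Every pair in the spectrum of $\alpha$ on $a$ fits.
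\item If every pair in the spectrum of an agent $\beta$ on a proper agenda $b$ over $T$ fits, then $\beta$ refutes $\rho$ on $b$.
\item There is a table whose graph is included in the spectrum of $\alpha$ on $a$, and every such table refutes $\rho$.
\end{enumerate}
\end{lemma}

Agendas can be named by formulas. For $T=\{1,\dots,k\}$, let $e_t=p_t\wedge\bigwedge_{s<t}\neg p_s$ if $t<k$, and let $e_k=\bigwedge_{s<k}\neg p_s$. Under any valuation the $e_t$ denote an agenda, and under $p_t\mapsto a_t$ they denote the agenda $a$. Put $e_X=\bigvee_{t\in X}e_t$. Let $\varepsilon_{t,J}$ be the formula obtained by writing $e$ for $a$ in the definition of $[t,J]$, and let
\[
\chi_T=\bigvee_{(t,J)\in\R}\varepsilon_{t,J}.
\]

\begin{lemma}\label{lem:zero}
An agent validates $\chi_T$ iff all its spectra over $T$ are included in $\R$. The formulas $\chi_T$ axiomatise $L^0$. Moreover, $L^0\nvdash\rho$ iff some rational table refutes $\rho$.
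\end{lemma}

The third lemma expresses the independence of the members. Its proof is the argument with atomless algebras that is used for fusions of modal logics \cite{Thomason,Wolter}. The $i$-th \emph{projection} of $P\subseteq T\times\mathcal P(I_T)^n$ is $\{(t,J_i)\mid(t,\J)\in P\}$.

\begin{lemma}\label{lem:glue}
A non-empty union of $L$-spectra over $T$ is an $L$-spectrum; in particular, $\R$ is one. If every projection of a non-empty set $P\subseteq T\times\mathcal P(I_T)^n$ is an $L$-spectrum, then $P$ is the joint spectrum of some profile on some agenda. This agenda is proper if every $t\in T$ occurs in $P$.
\end{lemma}

\section{An impossibility result for corporate attitudes}

We now show that the paradox of Section~\ref{sec:moore} has a counterpart for every principle that goes beyond the non-iterative part of the logic.

\begin{theorem}\label{thm:main}
Let $L$ be a logic and $\rho$ a principle.
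\begin{enumerate}
\item If $F$ is veto-free and $L^0\nvdash\rho$, there are a profile and a proper agenda on which every $F$-outcome refutes $\rho$.
\item If each $F_t$ takes its values in $\R_t$ and $L^0\vdash\rho$, then $F$ guarantees $\rho$.
\end{enumerate}
Consequently, for $n\geq3$, some veto-free procedure guarantees $\rho$ iff $L^0\vdash\rho$.
\end{theorem}

\begin{proof}
(1) By Lemma~\ref{lem:zero}, some rational table $\tau$ refutes $\rho$. Let
\[
P=\{(t,\J)\mid t\in T,\ \J\in\R_t^n,\ F_t(\J)=\tau(t)\}.
\]
Since $\tau(t)\in\R_t$ and $F$ is veto-free, every projection of $P$ is the whole of $\R$. By Lemma~\ref{lem:glue}, $P$ is the joint spectrum of a profile on a proper agenda. By \eqref{eq:outcome}, the spectrum of any $F$-outcome is the graph of $\tau$. Apply Lemma~\ref{lem:fit}(1) and (2) to the refutation by $\tau$ on the agenda of singletons. It follows that the outcome refutes $\rho$ on its agenda.

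(2) Suppose that an $F$-outcome refutes $\rho$ on its agenda. By \eqref{eq:outcome}, its spectrum is included in $\R$. By Lemma~\ref{lem:fit}(3), a rational table refutes $\rho$, so $L^0\nvdash\rho$.

For the last claim, note that the plurality procedure is veto-free for $n\geq3$ and takes its values in $\R_t$.
\end{proof}

The idea of the proof is the following. To hold the attitudes $\tau(t)$ in some states, a member may be forced by her iterative principles to hold quite different attitudes in other states. Since she has no veto, those states can be placed where she is overruled. This can be done for all members simultaneously.

For $n\geq3$, we may instead take for $P$ the set of all $(t,\J)$, with $\J\in\R_t^n$, in which at least $n-1$ entries equal $\tau(t)$. Its projections are again $\R$. So a single profile defeats every method that overrules a lone dissenter on the agenda, whatever further information the method uses.

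\subsection{Procedures without an agenda}

Distributed knowledge preserves $\mathsf{S5}$. It uses the attitudes of the members to all propositions, and by the last observation it must sometimes overrule $n-1$ members who agree on the whole agenda. For the standard logic of belief, even this freedom leads essentially to dictatorship.

Call a subset of $W$ \emph{informative} if it is non-empty and omits at least $n$ worlds. Recall that a relation $R$ is a $\mathsf{KD45}$ relation iff every $R(w)$ is non-empty and $v\in R(w)$ implies $R(v)=R(w)$.

\begin{proposition}
Let $n\geq2$ and $|W|\geq2n$. Let $H$ map $n$-tuples of non-empty subsets of $W$ to non-empty subsets of $W$, with $H(Y,\dots,Y)=Y$. Suppose that $R(w)=H(R_1(w),\dots,R_n(w))$ defines a $\mathsf{KD45}$ relation whenever $R_1,\dots,R_n$ are $\mathsf{KD45}$ relations. Then there is a member $d$ with $H(\bar Y)=Y_d$ for all tuples $\bar Y$ of informative sets.
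\end{proposition}

\begin{proof}
Suppose that $v\in H(\bar Y)\setminus Y_i$ and that $Z$ is non-empty and disjoint from $Y_i$. Let $R_j$ be constantly $Y_j$ for $j\neq i$. Let $R_i(u)=Z$ for $u\in Z\cup\{v\}$, and $R_i(u)=Y_i$ otherwise. These are $\mathsf{KD45}$ relations. For $w\in Y_i$ we have $v\in R(w)=H(\bar Y)$, so $R(v)=R(w)$. That is, replacing $Y_i$ by $Z$ does not change the value of $H$.

If $Y_i$ and $Z$ are informative, disjointness is not needed. Choose $y\notin Y_i\cup\{v\}$ and $z\notin Z\cup\{v\}$, and replace $Y_i$ successively by $\{y\}$, $\{z\}$, and $Z$.

Say that $d$ \emph{dictates} an informative set $Y$ if $H(\bar Z)=Y$ for all informative tuples with $Z_d=Y$. Let $\bar Y$ consist of pairwise disjoint informative sets. Choose $v\in H(\bar Y)$, and $d$ such that $v\notin Y_i$ for all $i\neq d$. The sets $Y_i$ with $i\neq d$ can be replaced one at a time by arbitrary informative sets without changing the value. Replacing them all by $Y_d$ shows that the value is $Y_d$. Hence $d$ dictates $Y_d$.

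Distinct members cannot dictate distinct sets. Two tuples of singletons on $2n$ distinct worlds therefore yield one member $d$ who dictates two sets, and then no other member dictates any set. Any informative $Y$, put in position $d$, can be completed by singletons to a disjoint tuple. So $d$ dictates $Y$.
\end{proof}

\section{Modal logics preserved by a voting rule}

A \emph{voting rule} is a function $f:\{0,1\}^n\to\{0,1\}$ that is unanimous, i.e.\ $f(x,\dots,x)=x$. Reading $f$ as a Boolean term, we define the agent $f(\bar\alpha)$ by
\[
\Box^{f(\bar\alpha)}x=f(\Box^{\alpha_1}x,\dots,\Box^{\alpha_n}x).
\]
On every proper agenda, this agent is an outcome of the procedure that applies $f$ issue by issue. The rule \emph{preserves} $L$ if $f(\bar\alpha)$ is an $L$-agent for every profile of $L$-agents. In that case $L$ is also preserved by every rule \emph{generated} by $f$, i.e.\ composed from $f$ and projections.

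Member $i$ is a \emph{vetoer} if $f(\bar x)\leq x_i$ for all $\bar x$, and an \emph{enforcer} if $f(\bar x)\geq x_i$ for all $\bar x$. A rule with both a vetoer and an enforcer is a dictatorship and preserves every logic. An \emph{oligarchy} is a conjunction of two or more variables. We use the following part of Post's classification \cite{Post}.\footnote{In the notation of \cite{BCRV}, the clones of unanimous functions with a vetoer are $I_2,E_2,S_{10},S_{12}$, and those with an enforcer are their duals. The other clones of unanimous functions are $L_2$, $D_2$, $D_1$, $M_2$, $R_2$, and $S^k_{00},S^k_{02},S^k_{10},S^k_{12}$ for $k\geq2$. All of these except $L_2$ contain a near-unanimity function.}

\begin{fact}\label{fact:post}
A voting rule that has a vetoer, and is neither a dictatorship nor an oligarchy, generates $x\wedge(y\vee z)$. A voting rule with no vetoer and no enforcer generates either $x+y+z \pmod 2$ or a near-unanimity function, that is, a function of at least three arguments that returns $x$ whenever all arguments but at most one equal $x$.
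\end{fact}

The relevant classes of principles are these.

\begin{definition}
A \emph{lower bound} is a formula $\psi\to\Box\psi'$ with $\psi,\psi'$ factual. A principle is \emph{positive} if each of its premises, and its conclusion, is either factual or a lower bound. A \emph{veto principle} is a positive principle with a factual conclusion.

Let $\theta(\bar p,\Box_1\psi_1,\dots,\Box_m\psi_m)$ be a Boolean combination of the displayed formulas, with each $\psi_j$ factual. It is \emph{$f$-closed} if, for every truth assignment $u$ to $\bar p$, the set $\{y\in\{0,1\}^m\mid\theta(u,y)=1\}$ is closed under coordinatewise application of $f$.
\end{definition}

For instance, over a monotone logic the symmetry axiom $p\to\Box\neg\Box\neg p$ is equivalent to the positive principle $\neg q\to\Box\neg p\;/\;p\to\Box q$.

\begin{theorem}\label{thm:class}
Let $f$ be a non-dictatorial voting rule and $L$ a logic.
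\begin{enumerate}
\item If $f$ is an oligarchy, it preserves $L$ iff $L$ is axiomatised by positive principles.
\item If $f$ has a vetoer and is not an oligarchy, it preserves $L$ iff $L$ is axiomatised by $f$-closed formulas and veto principles.
\item If $f$ has no vetoer and no enforcer, it preserves $L$ iff $L$ is axiomatised by $f$-closed formulas.
\item If $f$ has an enforcer, it preserves $L$ iff the rule $\neg f(\neg x_1,\dots,\neg x_n)$, which falls under (1) or (2), preserves the logic obtained from $L$ by replacing every $\Box$ with $\neg\Box$.
\end{enumerate}
\end{theorem}

\begin{proof}
Claim (4) follows by replacing every operator $\Box^\alpha$ with $\neg\Box^\alpha$. We prove the other three together.

\emph{Sufficiency.} Factual formulas have the same value for all agents. Let the members validate an $f$-closed formula $\theta$, and fix a valuation and a Boolean homomorphism $h:A\to\{0,1\}$. Under $h$, each member gives the formulas $\Box_j\psi_j$ a vector of values satisfying $\theta$. The vector of the group is obtained from these by $f$, so it satisfies $\theta$ too. As $h$ is arbitrary, the group validates $\theta$.

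If a lower bound has value $1$ for the group, it has value $1$ for every vetoer. Hence a rule with a vetoer preserves veto principles. Under an oligarchy, a lower bound has value $1$ for the group iff it has value $1$ for all oligarchs. Hence an oligarchy preserves positive principles.

\emph{Necessity.} Suppose that $f$ preserves $L$. Let $L'$ be the set of consequences of $L$ of the specified form. We show that every $L'$-agent is an $L$-agent.

By Lemma~\ref{lem:glue}, the set of all $(t,\J)$ with $\J\in\R_t^n$ is a joint spectrum. The corresponding agent $f(\bar\alpha)$ is an $L$-agent, so by \eqref{eq:outcome} each $\R_t$ is closed under $f$. A truth assignment makes exactly one $e_t$ true, and $\chi_T$ then says that the vector of values of the formulas $\Box e_X$ lies in $\R_t$. Thus $\chi_T$ is $f$-closed. In cases (2) and (3), every $L'$-agent is therefore an $L^0$-agent.

In case (3), Fact~\ref{fact:post} gives a near-unanimity or ternary parity rule $g$ that preserves $L$. Applied issue by issue, $g$ is veto-free; for parity, the ballots $K,K,J$ in any order yield $J$. By Theorem~\ref{thm:main}(1), $L^0\vdash\rho$ for all $\rho\in L$. This settles (3).

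In cases (1) and (2), suppose that an $L'$-agent $\alpha$ refutes some $\rho\in L$ on a proper agenda $a$ over $T$, with sets $X_\psi$ as before. Consider the lower bounds
\[
\Lambda=\{e_{X_{\Box\psi}}\to\Box e_{X_\psi}\mid\Box\psi\text{ is a subformula of }\rho\}.
\]
Call $(t,J)$ \emph{generous} if $(\Box,X_\psi)\in J$ for every subformula $\Box\psi$ with $t\in X_{\Box\psi}$. An agent gives all of $\Lambda$ the value $1$ iff its spectrum on the agenda denoted by the $e_t$ consists of generous pairs. Let $S$ be the union of all $L$-spectra over $T$ that consist of generous pairs, and let $S_t=\{J\mid(t,J)\in S\}$.

For each $t$, the agent $\alpha$ refutes the veto principle $\Lambda/\neg e_t$ under $p_s\mapsto a_s$. This principle is therefore not in $L'$, so some $L$-agent refutes it. Hence $S_t\neq\emptyset$ for every $t$. By Lemma~\ref{lem:glue}, $S$ is an $L$-spectrum.

In case (1), let $t\notin X_{\Box\psi}$. Then $\alpha$ refutes the positive principle $\Lambda\,/\,e_t\to\Box e_{X_\psi}$. So some $L$-agent refutes it, and some $J\in S_t$ omits $(\Box,X_\psi)$. Together with generosity, this shows that $(t,\bigcap S_t)$ fits for every $t$. Take $m\geq\max_t|S_t|$ and
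\[
P=\{(t,J_1,\dots,J_m)\mid\{J_1,\dots,J_m\}=S_t\}.
\]
Every projection of $P$ is $S$, so $P$ is the joint spectrum of $m$ $L$-agents on a proper agenda. Their conjunction is an $L$-agent, because $f$ generates all conjunctions. Its spectrum consists of the pairs $(t,\bigcap S_t)$. By Lemma~\ref{lem:fit} it refutes $\rho$, a contradiction.

In case (2), choose a table $\tau$ whose graph is included in the spectrum of $\alpha$. Each $(t,\tau(t))$ fits, and $\tau$ is rational because $\alpha$ is an $L^0$-agent. Let $P$ consist of all $(t,J_0,J_1,J_2,J_3)$ such that $J_0\in S_t$, $J_1,J_2,J_3\in\R_t$, and at least two of $J_1,J_2,J_3$ equal $\tau(t)$. Its projections are $S,\R,\R,\R$, so it is the joint spectrum of four $L$-agents on a proper agenda. By Fact~\ref{fact:post}, $f$ generates
\[
g=x_0\wedge(x_1\vee x_2)\wedge(x_1\vee x_3)\wedge(x_2\vee x_3).
\]
Applying $g$ to the four agents gives an $L$-agent whose spectrum consists of the pairs $(t,J_0\cap\tau(t))$ with $J_0\in S_t$. These pairs fit, since $(t,J_0)$ is generous and $(t,\tau(t))$ fits. So this $L$-agent refutes $\rho$, a contradiction.
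\end{proof}

\begin{corollary}
A voting rule preserves some iterative logic iff it has a vetoer or an enforcer.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:class}(3). For sufficiency, consider the logic with the single axiom $\neg\Box(q\wedge p\wedge\Box\neg p)$. It is equivalent to the veto principle
\[
r\to p,\quad r\to\Box\neg p,\quad s\to\Box r\quad/\quad\neg s.
\]
To derive the axiom, substitute $q\wedge p\wedge\Box\neg p$ for $r$ and $\Box(q\wedge p\wedge\Box\neg p)$ for $s$. For the converse, substitute $r$ for $q$. So every rule with a vetoer preserves this logic. The judges of Section~\ref{sec:moore} validate the axiom, which is a theorem of $\mathsf{KD45}$, whereas their plurality outcome refutes it on the agenda. By Theorem~\ref{thm:main}(2), the logic is iterative. The case of an enforcer is dual.
\end{proof}

A \emph{binary clause} is a disjunction of a factual formula and at most two modal literals. The next result is a modal form of the median property of \cite{NP}. Its finiteness claim parallels a theorem of Sparks on clonoids \cite{Sparks}.

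\begin{corollary}
For odd $n\geq3$, the majority rule preserves $L$ iff $L$ is axiomatised by binary clauses. For the fixed set $\Mod$, there are only finitely many such logics.
\end{corollary}

\begin{proof}
Binary clauses are preserved because any two majorities intersect. Conversely, for $n=2k+1$ the majority rule generates the ternary one, by repeating two of three arguments $k$ times each. A Boolean relation closed under the ternary majority is defined by clauses with at most two literals \cite{BP}. By the proof of Theorem~\ref{thm:class}(3), a preserved logic is axiomatised by the $\chi_T$, and each $\R_t$ is such a relation. So $\chi_T$ is equivalent to a conjunction of binary clauses with factual parts $\neg e_t$.

For finiteness, we show that such a logic $L$ is axiomatised by the $\chi_T$ with $|T|\leq4$. Suppose that $\alpha$ validates these and refutes, under a valuation $v$, a binary clause $\theta$ with $L\vdash\theta$. Let $a$ be the proper agenda generated by the values of the at most two formulas to which a modality is applied in $\theta$. It has at most four cells. Choose a homomorphism $h:A\to\{0,1\}$ with $h(v(\theta))=0$, and let $(t,J)$ satisfy $h([t,J]_\alpha)=1$. Then $J\in\R_t$, so $[t,J]_\beta\neq0$ for some $L$-agent $\beta$ and agenda $b$.

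For each $s\in T$, choose a homomorphism $h_s:A\to\{0,1\}$ with $h_s(a_s)=1$, taking $h_t=h$. The map $\kappa(x)=\bigvee\{b_s\mid h_s(x)=1\}$ is a Boolean homomorphism with $\kappa(a_X)=b_X$. Under the valuation $p\mapsto\kappa(v(p))$, the element $[t,J]_\beta$ is disjoint from each disjunct of $\theta$. For the factual disjunct this follows from $h_t=h$, and for the modal literals from the choice of $J$. So $\beta$ refutes $\theta$, a contradiction.
\end{proof}

\section{The logic of the corporate agent}

When the majority rule does not preserve $L$, the group still has a logic of its own. For odd $n$, write
\[
\maj_n(x_1,\dots,x_n)=\bigvee_{|C|>n/2}\ \bigwedge_{i\in C}x_i.
\]
The agent $\maj_n(\bar\alpha)$ holds an attitude iff all the members of some winning coalition do. Let $\Corp_n(L)$ be the set of principles validated by $\maj_n(\bar\alpha)$ for all profiles of $n$ $L$-agents. The \emph{corporate logic} $\Corp(L)$ is the intersection of these sets over all odd $n$.

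\begin{definition}
Let $\psi$ be factual and let $\lambda_1,\dots,\lambda_k$, with $k\geq1$, be modal literals, not necessarily distinct. The formula $\neg(\psi\wedge\lambda_1\wedge\dots\wedge\lambda_k)$ is a \emph{counting axiom} for $L$ if
\[
L\vdash\neg\Big(\psi\wedge\bigwedge_{j\in Q}\lambda_j\Big)\quad\text{for every }Q\subseteq\{1,\dots,k\}\text{ with }|Q|>k/2.
\]
\end{definition}

In words, if no individual can satisfy most of a list of literals, the group cannot satisfy all of it.

\begin{theorem}\label{thm:corp}
For every logic $L$ and principle $\rho$, the following are equivalent.
\begin{enumerate}
\item $\rho$ follows from the counting axioms for $L$.
\item $\rho\in\Corp(L)$.
\item $\rho\in\Corp_n(L)$ for infinitely many odd $n$.
\end{enumerate}
In particular, $\Corp(L)$ is non-iterative and depends only on $L^0$.
\end{theorem}

\begin{proof}
For (1)$\Rightarrow$(2), suppose that a valuation and a homomorphism into $\{0,1\}$ make $\psi$ and all the $\lambda_j$ true for the group. Since $n$ is odd, each $\lambda_j$ is true for more than $n/2$ members. Then some member makes more than $k/2$ of them true, which is impossible for a counting axiom. The implication (2)$\Rightarrow$(3) is trivial.

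For (3)$\Rightarrow$(1), let $\alpha$ validate the counting axioms and refute $\rho$. By Lemma~\ref{lem:fit}, choose a table $\tau$ that refutes $\rho$ and whose graph is included in a spectrum of $\alpha$. It need not be rational. Fix $t\in T$. For $J\in\R_t$ and $x\in I_T$, let $M(J,x)$ be $1$ if $J$ and $\tau(t)$ agree on $x$, and $-1$ otherwise. By Ville's theorem of the alternative \cite{Gale}, applied over the rationals, one of the following holds.
\begin{enumerate}
\item[(a)] There are integers $\mu_J\geq0$ with $\sum_J\mu_JM(J,x)>0$ for every $x$.
\item[(b)] There are integers $y_x\geq0$, not all zero, with $\sum_xM(J,x)y_x\leq0$ for every $J$.
\end{enumerate}

Assume (b). For $x=(\Box,X)$, let $\lambda_x$ be $\Box e_X$ if $x\in\tau(t)$, and $\neg\Box e_X$ otherwise. Form a list in which $\lambda_x$ occurs $y_x$ times. No $J\in\R_t$ satisfies more than half of this list. So, with $\psi=e_t$, the list gives a counting axiom. But $\alpha$ refutes this axiom, since $[t,\tau(t)]_\alpha\neq0$. Hence (a) holds.

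Let $m=\sum_J\mu_J$ and $d=\lfloor(n-1)/m\rfloor$. Given a member $i$ and $K\in\R_t$, assign each $J\in\R_t$ to $d\mu_J$ members other than $i$. Assign $K$ to the remaining members, who include $i$ and number at most $m$. On each issue, agreements with $\tau(t)$ exceed disagreements by at least $d-m$. This is positive for large $n$.

Since $T$ is finite, for all sufficiently large odd $n$ every projection of
\[
\{(t,\J)\mid t\in T,\ \J\in\R_t^n,\ \maj_n(\J)=\tau(t)\}
\]
is $\R$. Lemma~\ref{lem:glue} gives a profile whose majority has the graph of $\tau$ as its spectrum. By Lemma~\ref{lem:fit}, $\rho\notin\Corp_n(L)$ for all these $n$.
\end{proof}

\begin{corollary}
If the set $L^0$ is decidable, so is $\Corp(L)$. This holds for every normal logic with one modality.
\end{corollary}

\begin{proof}
We have $J\in\R_t$ iff $\neg\varepsilon_{t,J}\notin L^0$, so $\R$ is computable from $T$. Let $\rho$ have $s$ subformulas. By the preceding proof, $\rho\notin\Corp(L)$ iff some table with $|T|\leq2^s$ refutes $\rho$ and satisfies (a) at every $t$. This is decidable.

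Let $L$ be normal with one modality. Every $J\in\R_t$ has the form $\{(\Box,X)\mid Y\subseteq X\}$ for a unique $Y\subseteq T$; we identify $J$ with $Y$. A map $g:T\to T'$ turns an agenda $a$ into the agenda $(a_{g^{-1}(s)})_{s\in T'}$, and hence a rational pair $(t,Y)$ into a rational pair $(g(t),g[Y])$. So rationality depends only on $|Y|$ and on whether $t\in Y$. In each of the two cases, the admissible positive sizes form an initial segment. Thus $\R$ is determined, for all $T$, by two numbers in $\mathbb N\cup\{\infty\}$ and by whether $Y=\emptyset$ is allowed. Whatever these parameters are, $\R$ is computable. By Lemmas~\ref{lem:fit} and~\ref{lem:zero}, $L^0$ is then decided by inspecting rational tables of bounded size.
\end{proof}

For example, in both $\mathsf{KD}$ and $\mathsf{KD45}$ the rational pairs are those with $Y\neq\emptyset$. In both $\mathsf{KT}$ and $\mathsf{S5}$ they are those with $t\in Y$. Hence
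\[
\Corp(\mathsf{KD45})=\Corp(\mathsf{KD})\qquad\text{and}\qquad\Corp(\mathsf{S5})=\Corp(\mathsf{KT}).
\]

\subsection{Substructural agents}

We finally let the members and the group reason in intuitionistic linear logic, without strong negation. Let $\mathcal V$ be the class of its algebras, the bounded commutative residuated lattices. We write $\wedge,\vee$ for the additives and $\otimes$ for the tensor. Agents on $A\in\mathcal V$ are defined as before, and principles are now quasi-equations. The lattice term $\maj_n$ still defines the corporate agent, and hence $\Corp_n(L)$ and $\Corp(L)$.

A principle is \emph{flat} if its premises are equations without modalities and its conclusion is an equation between non-iterative terms. Let $L^\flat$ be the set of flat consequences of $L$. We call $L$ \emph{extendable} if, whenever $\alpha$ is an $L$-agent on a subalgebra of $B\in\mathcal V$, some extension of $B$ in $\mathcal V$ carries an $L$-agent extending $\alpha$.

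\begin{theorem}\label{thm:linear}
Let $L$ be an extendable logic over $\mathcal V$. For every odd $n\geq3$, each principle in $\Corp_n(L)$ follows from $L^\flat$. Moreover, $\Corp(L)=\Corp(L^\flat)$.
\end{theorem}

\begin{proposition}\label{prop:ext}
A logic over $\mathcal V$ is extendable if it is axiomatised by choosing, for each modality, any subset of the following:
\[
\begin{array}{lll}
\Box x\leq x, & \Box x\wedge\Box y\leq\Box(x\wedge y), & \Box x\otimes\Box y\leq\Box(x\otimes y),\\
\Box\bot\leq\bot, & \Box(x\wedge y)\leq\Box x, & \Box x\leq\Box\Box x.
\end{array}
\]
\end{proposition}

These are the axioms E1--E3, B2--B5, O2, and O3 of \cite{Porello} with the coalition indices erased, together with a version of B1 and O1 that does not use strong negation. Both results are proved in Appendix~\ref{app:linear}.

\section{Conclusion}

For members with independent attitudes and a classical propositional base, we have found the exact limit of what a group can inherit without a veto. On finite agendas and with at least three members, it can be guaranteed all the consequences of their non-iterative theorems, and nothing else. For proposition-wise voting we have described every preserved logic, and we have axiomatised what holds for majorities of all odd sizes. The limitation on the majority rule persists over linear logic for extendable logics.

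Within this model, an introspective corporate agent therefore needs some veto power. An alternative outside the model is to link the members by axioms, such as those making their attitudes public. A classification in the presence of such axioms remains to be found. We have also not axiomatised $\Corp_n(L)$ for a fixed $n$, nor treated strong negation or non-extendable linear logics.

\appendix

\section{Tables and spectra}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
(1) A non-zero $[t,J]_\alpha$ lies below $a_t$. It lies below $\Box^\alpha a_{X_\psi}=a_{X_{\Box\psi}}$ if $(\Box,X_\psi)\in J$, and below its complement otherwise. So $(t,J)$ fits.

(2) Each non-zero $[t,J]_\beta$ is either below both of $\Box^\beta b_{X_\psi}$ and $b_{X_{\Box\psi}}$ or disjoint from both. Since the $[t,J]_\beta$ have join $1$, these two elements are equal. As $a$ is proper, $\psi\mapsto X_\psi$ respects the Boolean connectives. By induction, each subformula $\psi$ has the value $b_{X_\psi}$ under $p\mapsto b_{X_p}$. For the premises of $\rho$ we have $X_\psi=T$, and for its conclusion $X_\psi\neq T$. Since $b$ is proper, $\beta$ refutes $\rho$ on $b$.

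(3) Since $a$ is proper, every $t$ occurs in the spectrum, so such a table exists. Apply (1) and (2), with the agenda of singletons as $b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
The formulas $e_t$ range over all agendas over $T$, and $\varepsilon_{t,J}$ then denotes $[t,J]$. This gives the first claim, and shows that $\chi_T\in L^0$.

We next show that a rational table $\tau$ is an $L^0$-agent. Suppose that a non-iterative $\theta$ is false at $t$ in $\tau$ under $p\mapsto X_p$. Take an $L$-agent $\beta$ and an agenda $b$ with $c=[t,\tau(t)]_\beta\neq0$, and use the valuation $p\mapsto b_{X_p}$. A factual formula with value $X$ in $\tau$ now has value $b_X$. Therefore $c$ lies below the value of every variable, negated variable, and modal literal that is true at $t$ in $\tau$. Hence $c$ lies below the value of $\neg\theta$, and $\theta\notin L^0$.

Finally, suppose that an agent validates all the $\chi_T$ and refutes $\rho$. By Lemma~\ref{lem:fit}(3) and the first claim, a rational table refutes $\rho$. By the last paragraph, $L^0\nvdash\rho$. This proves the two remaining claims.
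\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Principles are preserved by products and subalgebras. The spectrum of a product of agents, on the componentwise agenda, is the union of their spectra. This proves the first claim.

Every non-empty $L$-spectrum is realised on a countable atomless Boolean algebra. To see this, first pass to the subalgebra $A$ generated by the agenda under the Boolean and modal operations, which is countable. Then take the locally constant functions from the Cantor space to $A$, with pointwise operations and the constant agenda. This is a countable subalgebra of a power of $A$, with the same spectrum. It is atomless because every non-empty clopen set can be split.

Let $P_i$ be the $i$-th projection of $P$, realised by $\alpha_i$ on a countable atomless $A_i$. Take a countable atomless Boolean algebra $B$ and a partition of its unit into non-zero elements $b_\pi$, for $\pi\in P$. Let $b_t$ be the join of those $b_\pi$ with first coordinate $t$, and put
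\[
c^i_{t,J}=\bigvee\{b_{(t,\J)}\mid(t,\J)\in P,\ J_i=J\}.
\]
This element is non-zero iff $(t,J)\in P_i$. In that case, the part of $A_i$ below $[t,J]_{\alpha_i}$ and the part of $B$ below $c^i_{t,J}$ are non-trivial countable atomless Boolean algebras, hence isomorphic. These finitely many isomorphisms combine into an isomorphism $A_i\to B$, which sends the agenda of $A_i$ to $(b_t)_{t\in T}$.

Transport $\alpha_i$ along this isomorphism to an $L$-agent $\beta_i$ on $B$. Then $[t,J]_{\beta_i}=c^i_{t,J}$. So $[t,\J]=\bigwedge_ic^i_{t,J_i}$ equals $b_{(t,\J)}$ if $(t,\J)\in P$, and $0$ otherwise. Also, $b_t\neq0$ whenever $t$ occurs in $P$.
\end{proof}

\section{Corporate agents over linear logic}\label{app:linear}

We use two standard properties of $\mathcal V$ \cite{GJKO,MMT}. By \emph{congruence extension}, every congruence of a subalgebra of $B$ is the restriction of a congruence of $B$. By \emph{amalgamation}, two extensions of $A$ embed into a common algebra in $\mathcal V$ by maps that agree on $A$. These properties follow from the local deduction theorem and Craig interpolation for intuitionistic linear logic. The next proof works for any variety of algebras with a lattice reduct that has both.

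\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let either $m=1$ and $n\geq3$ be odd, or $m$ be odd and $n=3m$. Let $\sigma:\{1,\dots,n\}\to\{1,\dots,m\}$ have fibres of equal size. In every lattice,
\begin{equation}\label{eq:robust}
\maj_n(x_{\sigma(1)},\dots,x_{\sigma(j-1)},y,x_{\sigma(j+1)},\dots,x_{\sigma(n)})=\maj_m(x_1,\dots,x_m)
\end{equation}
for every $j$. For $m=1$, some majority omits $j$, and every majority contains another position. For $n=3m$, the preimage of a majority, with $j$ removed, has at least $(3m+1)/2$ elements, which gives $\geq$. A majority of the $n$ positions, with $j$ removed, has at least $(3m-1)/2$ elements. So it meets more than $(m-1)/2$ fibres, which gives $\leq$.

Let $\alpha_1,\dots,\alpha_m$ be $L^\flat$-agents on $A$. We construct $L$-agents $\beta_1,\dots,\beta_n$ on an extension of $A$ such that $\maj_n(\bar\beta)$ extends $\maj_m(\bar\alpha)$. As principles pass to subalgebras, this yields $\Corp_n(L)\subseteq\Corp_m(L^\flat)$. The case $m=1$ gives the first claim. The case $n=3m$ gives $\Corp(L)\subseteq\Corp(L^\flat)$, and the reverse inclusion holds because $L$-agents are $L^\flat$-agents.

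In the quasivariety of algebras equipped with an $L$-agent, let $B$ be presented by the elements of $A$ as generators and the equations without modalities true in $A$ as relations. Let $D$ be the $\mathcal V$-subalgebra of $B$ consisting of the values of non-iterative terms in the generators. For $k\leq m$, define $r_k:D\to A$ by evaluating such a term in $A$, using $\alpha_k$. This is well defined. Indeed, an equality of two such terms in $B$ follows in $L$ from finitely many relations. That inference is a flat principle, so $\alpha_k$ validates it.

Each $r_k$ is a $\mathcal V$-homomorphism that sends each generator $a$ to $a$. So we may regard $A$ as a $\mathcal V$-subalgebra of $B$, and $r_k(\Box a)=\Box^{\alpha_k}a$ for $a\in A$. Extend the kernel of $r_k$ to a congruence of the $\mathcal V$-reduct of $B$. The quotient $Q_k$ is an extension of $A$ in which $\Box a$ is identified with $\Box^{\alpha_k}a$. Amalgamate $B,Q_1,\dots,Q_m$ over $A$ into $E\in\mathcal V$. We obtain a $\mathcal V$-embedding $\iota:B\to E$ and $\mathcal V$-homomorphisms $q_k:B\to E$, all fixing $A$, with $q_k(\Box a)=\Box^{\alpha_k}a$ for $a\in A$.

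For $i\leq n$, define $h_i:B\to E^n$ to be $\iota$ in coordinate $i$ and $q_{\sigma(i)}$ in every other coordinate. Each $h_i$ is an embedding, and on $A$ it is the diagonal map. Transport the agent of $B$ to an $L$-agent $\beta_i$ on $h_i[B]$. For $a\in A$ and $j\neq i$, the $j$-th coordinate of $\Box^{\beta_i}a$ is $\Box^{\alpha_{\sigma(i)}}a$. Applying \eqref{eq:robust} in each coordinate, we get
\[
\maj_n(\Box^{\beta_1}a,\dots,\Box^{\beta_n}a)=\maj_m(\Box^{\alpha_1}a,\dots,\Box^{\alpha_m}a).
\]

It remains to give the $\beta_i$ a common domain. Put $C_0=E^n$ and treat the members in cyclic order. When member $i$ is treated at stage $s$, extendability gives an extension $C_{s+1}$ of $C_s$ and an extension of $\beta_i$ to an $L$-agent on $C_{s+1}$. On $\bigcup_sC_s$, each $\beta_i$ is then the union of a chain of $L$-agents, hence an $L$-agent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
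Let an $L$-agent be given on a subalgebra $A$ of $B$. Let $C$ be the lattice of non-empty lattice ideals of $B$, with
\[
U\otimes V={\downarrow}\{x\otimes y\mid x\in U,\ y\in V\},\qquad
U\multimap V=\{z\mid z\otimes x\in V\text{ for all }x\in U\}.
\]
Then $C\in\mathcal V$, and $B$ embeds into $C$ by principal ideals. We extend each modality separately.

If $\Box(x\wedge y)\leq\Box x$ is not among the chosen axioms, give $\Box$ the value $\bot$ outside $A$. In each of the other five axioms, either all variables take values in $A$ or the left side is $\bot$. So the chosen axioms still hold.

If it is among them, put $\Box U={\downarrow}\{\Box a\mid a\in U\cap A\}$. By monotonicity this is an ideal, and the operation is monotone and extends the given one. In particular $\Box\bot$ is unchanged. If $\Box a\leq a$ on $A$, then $\Box U\subseteq U$. For $*\in\{\wedge,\otimes\}$, an element of $\Box U*\Box V$ lies below some $\Box a*\Box b$ with $a\in U\cap A$ and $b\in V\cap A$. If the corresponding axiom holds on $A$, it lies below $\Box(a*b)$ and so belongs to $\Box(U*V)$. Finally, for $a\in U\cap A$ we have $\Box a\in\Box U\cap A$, so $\Box\Box a\in\Box\Box U$. If $\Box a\leq\Box\Box a$ on $A$, this gives $\Box U\subseteq\Box\Box U$.
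\end{proof}

\end{document}
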